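# Sherali–Adams Relaxations of Maxcut: Large Girth, and the Exact Exponent on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fernandez de la Vega and Kenyon-Mathieu used sparse random graphs to show that the Maxcut linear program keeps an integrality gap of $2-\epsilon$ after any fixed number of Sherali–Adams rounds. Charikar, Makarychev and Makarychev reached $n^{\gamma(\epsilon)}$ rounds. We determine what every polynomial number of rounds achieves on random regular graphs. For fixed $d\ge3$ and fixed $0<\alpha<1$, the value of $n^\alpha$ rounds on a random $d$-regular graph of even order $n$ is, with high probability,
$$\tfrac12+\Theta\big(d^{-\alpha/(1+\alpha)}\big),$$
with absolute constants, while the maximum cut is at most $\frac12+d^{-1/2}$. The upper bound uses only the eigenvalues of the graph. We also prove that girth $O(\epsilon^{-2}\log(t/\epsilon))$ alone forces a value of at least $1-\epsilon$ after $t$ rounds. This gives explicit graphs on which the gap $2-\epsilon$ survives polynomially many rounds.

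## 1 Introduction

A linear relaxation of a maximization problem certifies an upper bound on the optimum. Lift-and-project methods buy a better bound with a larger program, and one would like to know the rate of exchange. This paper studies that rate for Maxcut and the method of Sherali and Adams. We measure cuts and relaxation values as fractions of the number of edges.

Sparse random graphs are the standard test. In a random $d$-regular graph the maximum cut is at most $\frac12+d^{-1/2}$, and an eigenvalue computation or the semidefinite program of [9] certifies this. Linear programs do much worse. Fernandez de la Vega and Kenyon-Mathieu [7] showed that, on a sparse random graph with its short cycles removed, any fixed number of rounds leaves a value of $1-\epsilon$, hence a gap close to 2. Charikar, Makarychev and Makarychev [5] extended this to $n^{\gamma}$ rounds for a small $\gamma=\gamma(\epsilon)$, and [12] derived lower bounds for general linear programs from their result.

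In the other direction, O'Donnell and Schramm [16] proved that $n^{O(c/\log d)}$ rounds certify $\frac12+2^{-c}$ on random $d$-regular graphs, for $c$ up to a constant multiple of $\log d$. Hopkins, Schramm and Trevisan [10] proved that $n^\alpha$ rounds bring the gap below 2 on every graph. These results leave unspecified constants in the exponents. How good a bound do $n^\alpha$ rounds give?

Our main result, Theorem 3.1, answers this on random $d$-regular graphs of even order, for all fixed $d\ge 3$ and $0<\alpha<1$. The value is $\frac12+\Theta(d^{-\alpha/(1+\alpha)})$. Equivalently, for fixed $0<\beta<\frac12$ and large $d$, the number of rounds needed to certify $\frac12+d^{-\beta}$ is
$$n^{\beta/(1-\beta)+O(1/\log d)}.$$
For example, $\sqrt n$ rounds give $\frac12+\Theta(d^{-1/3})$. For large $d$ and sufficiently small $\alpha$ our lower bound is close to 1, so it contains the Maxcut theorems of [7] and [5]. In that range we recover polynomially many rounds, and we do not claim the best dependence on $\epsilon$.

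We begin with a simpler result, Theorem 2.1. The argument of [7] asks for girth polynomial in the number $t$ of rounds, and that of [5] uses the local sparsity of random graphs. We show that, for fixed $\epsilon$, girth logarithmic in $t$ suffices with no other hypothesis.

Both lower bounds rest on one idea. As in [5], it is enough to find a matrix whose small principal submatrices are positive semidefinite. We sum $\pm\rho^\ell$ over non-backtracking walks of length $\ell\le L$. Below half the girth this is the correlation matrix proposed in [7]. For $\rho<(d-1)^{-1/2}$, such sums are used as semidefinite solutions in [15]. We need a much larger $\rho$ and, for large $d$, walks longer than the diameter. We let $\rho$ grow from 0 and show that the relevant submatrix never becomes singular, by exhibiting an approximate inverse.

Finally, Theorem 4.1 gives the matching upper bound for every regular graph whose nontrivial eigenvalues are small in absolute value.

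## 2 Lift-and-project constraints on graphs of large girth

### 2.1 The relaxation

Let $K$ be the set of $X\in[0,1]^{\binom V2}$ satisfying
$$X_{uv}\le X_{uw}+X_{wv},\qquad X_{uv}+X_{vw}+X_{wu}\le2$$
for all distinct $u,v,w$. Multiply each constraint of $K$ by each product of at most $t$ factors $X_e$ or $1-X_e$. Replace each monomial by a variable indexed by its set of pairs, and project onto the original variables. The result is the Sherali–Adams polytope $S_t(K)$. We write
$$\mathrm{val}_t(G)=\max_{X\in S_t(K)}\frac1{|E(G)|}\sum_{e\in E(G)}X_e .$$

A symmetric matrix is *$k$-PSD* if all its principal submatrices of order at most $k$ are positive semidefinite. Part (a) of the next lemma is the local Gaussian rounding of [5].

**Lemma 2.1.** *(a) If $Y$ is $(2t+3)$-PSD with unit diagonal, then $X_{uv}=\frac12-\frac1\pi\arcsin Y_{uv}$ defines a point of $S_t(K)$.*

*(b) If $X\in S_t(K)$, then the matrix with unit diagonal and entries $1-2X_{uv}$ is $(t+1)$-PSD.*

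*Proof.* (a) Cut each set $U$ of at most $2t+3$ vertices according to the signs of a centered Gaussian vector with covariance $Y|_U$. These distributions agree under restriction, and they separate $u$ from $v$ with probability $X_{uv}$. Give each lifted variable the probability that all its pairs are cut. A lifted constraint involves at most $2t+3$ vertices and holds for each of their cuts, so it is satisfied.

(b) Let $|U|\le t+1$ and $u\in U$. The products over the variables $X_{uv}$, $v\in U\setminus\{u\}$, express $X$ as a convex combination of points of $K$ in which these variables are integral. The constraints of $K$ force each such point to be a cut on $U$. For a cut, the matrix in question is $xx^T$ with $x\in\{\pm1\}^U$. ∎

### 2.2 Girth Theorem

**Theorem 2.1.** *Let $0<\epsilon<\frac12$, $t\ge0$ and $k=2t+3$. Every graph $G$ of girth at least $2\epsilon^{-2}\ln(k/\epsilon)+2$ has $\mathrm{val}_t(G)\ge1-\epsilon$.*

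From now on, *walk* means non-backtracking walk, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1.** Let $G$ be a simple graph with a sign $b_e=\pm1$ on each edge. The sign of a walk is the product of the signs of its steps. Let $A^G_\ell(u,v)$ be the sum of the signs of the walks of length $\ell$ from $u$ to $v$, and put
$$Y^G(\rho)=\sum_{\ell=0}^L\rho^\ell A^G_\ell .$$
Given a subgraph $H$, an *exit* is a directed edge that starts in $V(H)$ and is not an edge of $H$. Let $A_\ell$ be the restriction of $A_\ell^G$ to $V(H)\times V(H)$. For $\ell\ge1$, let $O_\ell$ be the part of $A_\ell$ contributed by walks whose first step is an exit.

**Proposition 2.1.** *Let $L\ge2$ and $0<\rho<1$, and let $\Delta\geq 1$ bound the degrees of $H$. If*
$$2\sum_{\ell=1}^L\rho^\ell\|O_\ell\|+2\Delta\rho^L\big(\|A_{L-1}\|+\|A_L\|\big)<1-\rho^2,\tag{2.1}$$
*then the restriction of $Y^G(\rho)$ to $V(H)$ is positive definite.*

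*Proof.* Let $W$ be the signed adjacency matrix of $H$ and $D$ its degree matrix. Put $O_0=I$, and let matrices with a negative index vanish.

The product $WA_\ell$ counts a step in $H$ followed by a walk of length $\ell$. The terms that do not backtrack contribute $A_{\ell+1}-O_{\ell+1}$. A term that backtracks consists of an edge $uw$ of $H$ and a walk of length $\ell-1$ from $u$ that does not begin with $uw$. These terms contribute $DA_{\ell-1}-(A_{\ell-1}-O_{\ell-1})$. Hence
$$A_{\ell+1}-WA_\ell+(D-I)A_{\ell-1}=O_{\ell+1}-O_{\ell-1}.\tag{2.2}$$
Let $Y(\tau)=\sum_{\ell\le L}\tau^\ell A_\ell$ and $Q(\tau)=I-\tau W+\tau^2(D-I)$. By (2.2),
$$Q(\tau)Y(\tau)=\sum_{\ell=0}^L\tau^\ell(O_\ell-O_{\ell-2})+\tau^{L+1}\big((D-I)A_{L-1}-WA_L\big)+\tau^{L+2}(D-I)A_L .$$
For $0\le\tau\le\rho$, this differs from $(1-\tau^2)I$ by a matrix whose norm is at most the left side of (2.1). So $Y(\tau)$ is nonsingular on $[0,\rho]$. It is symmetric and $Y(0)=I$, so its eigenvalues stay positive. ∎

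The matrix $Q$ is that of the Ihara–Bass formula. Continuity arguments for the positivity of $Q$ itself are known; see for instance [6].

*Proof of Theorem 2.1.* Give every edge the sign $-1$. Let $\rho=\cos\pi\epsilon$ and $L=\lceil\epsilon^{-2}\ln(k/\epsilon)\rceil$. The girth exceeds $2L$, so two vertices are joined by at most one walk of length at most $L$. Thus $Y^G(\rho)$ is 1 on the diagonal and $-\rho$ on edges. By Lemma 2.1(a), it suffices to show that it is $k$-PSD.

Let $|S|\le k$, and let $H$ consist of $S$ and all walks of length at most $L$ between its points. Then $Y^G(\rho)$ and $Y^H(\rho)$ agree on $S$. The graph $H$ has at most $k^2L$ vertices and degrees at most $k^2$.

Apply Proposition 2.1 with $H$ as both graph and subgraph. There are no exits, and $\|A_\ell\|\le k^2L$ for $\ell\le L$. Put $x=\epsilon^2L\geq\ln(k/\epsilon)$. Using $x\le e^{x/2}$ and $\rho\le e^{-\pi^2\epsilon^2/2}$, we bound the left side of (2.1) by
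$$4k^4L\rho^L<4k^4\epsilon^{-2}e^{-4x}\le4\epsilon^2\le1-\rho^2 .\qquad∎$$

For each prime $p\equiv1\pmod4$, the explicit non-bipartite graphs of [13] are $(p+1)$-regular, have girth at least $\frac23\log_pn$, and have all nontrivial eigenvalues at most $2\sqrt p$ in absolute value. Their maximum cut is therefore at most $\frac12+p^{-1/2}$. With $p=\Theta(\epsilon^{-2})$, they keep a gap of $2-\epsilon$ for $n^{\Omega(\epsilon^2/\log(1/\epsilon))}$ rounds.

## 3 Lift-and-project constraints on random regular graphs

**Theorem 3.1.** *Fix $d\ge3$ and $0<\alpha<1$. Let $\beta=\alpha/(1+\alpha)$ and $t=\lfloor n^\alpha\rfloor$. Let $G$ be a uniformly random simple $d$-regular graph on an even number $n$ of vertices. With probability tending to 1,*
$$\frac12+\frac{1-\sqrt{2/d}}{\pi}\arcsin\big((12000\,d)^{-\beta}\big)-o(1)\ \le\ \mathrm{val}_t(G)\ \le\ \frac12+\frac12\Big(\frac4d\Big)^{\beta}+o(1).$$

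Since $\beta<\frac12$, both sides are $\frac12+\Theta(d^{-\beta})$ with absolute constants. Taking $d=\Theta(\epsilon^{-2})$ and $\alpha=\Theta(\epsilon^2/\log(1/\epsilon))$ gives the gap $2-\epsilon$.

Most of the work is in the following statement about signed graphs. Recall that the configuration model matches half-edges uniformly at random.

**Proposition 3.1.** *Fix $\Delta\ge3$, $0<\alpha<1$, $c=6000$, and $\rho$ with $(c\Delta)^{-1/2}<\rho<(c\Delta)^{-\alpha/(1+\alpha)}$. Let $k=n^{\alpha+o(1)}$. Let $\Gamma$ be the $\Delta$-regular configuration multigraph on $n$ vertices, with independent uniform edge signs $b_e$. With probability tending to 1 there is a $k$-PSD matrix $Y$ with unit diagonal such that $Y_{uv}=\rho b_e+o(1)$, uniformly over all but $o(n)$ edges $e=uv$.*

*Proof.* We first prune $\Gamma$ and enclose each $k$-set in a suitable subgraph $H$. We then bound the walks that stay in $H$, and next the walks that leave it. Finally we check (2.1).

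We write $x\lesssim y$ for $x\le n^{o(1)}y$, where the $o(1)$ is uniform over all vertices, subgraphs and lengths considered.

### Step 1: pruning and closing

Let $\nu(U)$ be the cycle rank of a graph $U$, that is, edges minus vertices plus components. A graph is *$(N,s)$-sparse* if every subgraph $U$ with at most $N$ edges has $|E(U)|\ge s\,\nu(U)$. Put
$$N'=\lceil\ln^3n\rceil,\quad N=kN',\quad s=\Big\lfloor\log_{6\Delta}\frac n{N\ln^3n}\Big\rfloor,\quad g=\Big\lfloor\log_{6\Delta}\frac n{N'\ln^3n}\Big\rfloor,$$
$$r=s-2,\qquad J=(2g^2)^4,\qquad L=\big\lfloor(1+\alpha)\log_{c\Delta}n\big\rfloor .$$
For large $n$ we have
$$(6\Delta)^r=n^{1-\alpha+o(1)},\quad(6\Delta)^g=n^{1+o(1)},\quad r<g,\quad L<2g,\quad \Delta^L\le n^2,\quad J\lesssim1 .\tag{3.1}$$

The next two lemmas are quantitative forms of familiar sparsity and closure arguments; compare [1, 3, 5].

**Lemma 3.1.** *With probability tending to 1, deleting $o(n)$ edges turns $\Gamma$ into a simple graph $G_0$ that is both $(N,s)$-sparse and $(N',g)$-sparse.*

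*Proof.* See Appendix A.

With probability tending to 1, every ball of $\Gamma$ of a certain radius $\Omega(\log n)$ also contains at most one cycle [4]. Fix such a $\Gamma$ and $G_0$, so that only the signs remain random. The girth of $G_0$ is at least $g$. Hence a walk of fewer than $g$ steps is a path, and two traversals of one edge by a walk are at least $g$ steps apart.

Call a subgraph $H\subseteq G_0$ *closed* if it has at most $N$ vertices and at most $N$ edges, and if:

- (C1) no walk of length at most $r$ that begins with an exit ends in $V(H)$;
- (C2) each vertex is the end of at most $J$ walks of length $r$ that begin with an exit.

**Lemma 3.2.** *(a) Two vertices of $G_0$ are joined by at most $J\Delta^{\max(0,\ell-g+1)}$ walks of length $\ell$.*

*(b) Every set of at most $k$ vertices lies in a closed subgraph.*

*Proof.* See Appendix B.

We record two facts about a closed $H$. First, every subgraph of $H$ has at most twice as many edges as vertices, so $H$ has an orientation with out-degrees at most 2. The matrix of this orientation has norm at most $\sqrt{2\Delta}$. Thus the unsigned adjacency matrix of $H$ has norm at most $3\sqrt\Delta$, and
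$$\|A^H_j\|\le(3\sqrt\Delta)^j .\tag{3.2}$$

Second, for each exit $e$,
$$\#\{\text{walks of length }\ell\text{ that begin with }e\text{ and end in }V(H)\}\le\ell J\Delta^{\ell-r}.\tag{3.3}$$
Indeed, by (C1) the first return to $V(H)$ occurs at some time $i>r$. Given the first $i-r$ steps, (C2) applied to the reversed walk leaves at most $J$ choices for the next $r$ steps.

### Step 2: walks that stay in $H$

**Lemma 3.3.** *Let $H$ be closed and $\ell\ge1$. Either $\|A^H_\ell\|\le sN$, or $\ell\ge s-3$ and $\|A^H_\ell\|\le\ell\,6^\ell\Delta^{(\ell-s+3)/2}$.*

*Proof.* Making all signs $+1$ can only increase the norm, so assume that they are. Let $\sigma=\|A_\ell^H\|>0$, with nonnegative unit eigenvector $x$. Choose a random walk $P$ of length $\ell$ in $H$, giving each walk from $u$ to $v$ the probability $x_ux_v/\sigma$. If a family of walks has counting matrix $B$, its probability is at most $\|B\|/\sigma$.

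Let $p(e)$ be the expected number of traversals of $e$ by $P$, and let $F$ be a spanning forest of maximum $p$-weight. The counting matrix of the walks in $F$ has entries 0 or 1. So if $\Pr[P\subseteq F]\ge1/s$, then $\sigma\le sN$. We may therefore assume that $p(H\setminus F)\ge1-1/s$.

For $\theta>0$, let $H_\theta$ consist of the edges with $p(e)\ge\theta$, and let $C_\theta$ be its 2-core. By the greedy construction of $F$, exactly $\nu(H_\theta)=\nu(C_\theta)$ edges of $H_\theta$ lie outside $F$. Hence
$$p(H\setminus F)=\int_0^\infty\nu(C_\theta)\,d\theta .$$

Order the edges of $\bigcup_\theta C_\theta$ so that every $C_\theta$ is an initial segment. Let $M$ be the set of edges that are among the first two at both of their ends. Then $M$ has degrees at most 2, and
$$|E(C_\theta)\setminus M|\le\sum_{v\in V(C_\theta)}(\deg_{C_\theta}v-2)\le2\nu(C_\theta).$$
Sparsity gives $|E(C_\theta)\cap M|\ge(s-2)\nu(C_\theta)$. Integrating, we get $p(M)\ge(s-2)(1-1/s)\ge s-3$.

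Consequently $\ell\ge s-3$, and with probability at least $1/\ell$ the walk $P$ takes at least $s-3$ steps in $M$. Choose the positions of $s-3$ such steps, and dominate the counting matrix entrywise by products of the adjacency matrices of $M$ and $H$. This gives
$$\frac\sigma\ell\le\binom\ell{s-3}2^{s-3}(3\sqrt\Delta)^{\ell-s+3}\le6^\ell\Delta^{(\ell-s+3)/2}.\qquad∎$$

### Step 3: walks that leave $H$

These walks are too numerous to bound by counting, so we use cancellation. We rely on two published results.

- *Random signings* [14, Theorem 3.1]. Fix $\Delta$. Suppose that in a $\Delta$-regular graph on $m$ vertices every ball of some radius $\omega((\log\log m)^2)$ contains at most one cycle. Then a uniformly signed adjacency matrix has norm at most $2\sqrt{\Delta-1}+o(1)$, except with probability at most $m^{-100}$.
- *Talagrand's inequality* [17]. A convex $\kappa$-Lipschitz function of independent uniform signs exceeds its median by more than $\kappa y$ with probability at most $4e^{-y^2/16}$.

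**Lemma 3.4.** *For each fixed subgraph $G'\subseteq G_0$, except with probability $2n^{-100}$, we have $\|A^{G'}_j\|\le(3\sqrt\Delta)^j$ for all $j$.*

*Proof.* Take a cyclic lift of $\Gamma$ with fibre $\mathbb Z_{2\Delta+1}$. Use shift 0 on the edges of $G_0$, distinct shifts on parallel edges, and shifts $1,2,\dots$ on the loops at each vertex. The lift is simple and $\Delta$-regular, contains a copy of $G_0$, and inherits the condition on balls.

Extend the signs of this copy randomly to the lift. Then $A_1^{G'}$, padded with zeros, is the average of two signed adjacency matrices of the lift: the given one, and the one with all signs outside $G'$ reversed. Both are uniformly signed, so $\|A^{G'}_1\|\le2\sqrt\Delta$ except with probability $2n^{-100}$.

For $j\geq1$, (2.2) with no exits gives $\|A^{G'}_{j+1}\|\le2\sqrt\Delta\,\|A^{G'}_j\|+\Delta\|A^{G'}_{j-1}\|$. The claim follows by induction. ∎

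The next lemma lets us treat the sign of one step of a walk as independent of the others.

**Lemma 3.5.** *For each $\ell\ge1$ there are reals $\gamma_R$, $R\subseteq E(G_0)$, with $\sum_R|\gamma_R|\le\ell2^\ell$ and the following property. If a walk of length $\ell$ traverses its $i$th edge only once, then the sum of $\gamma_R$ over the sets $R$ for which the $i$th step is the walk's only step in $R$ equals 1.*

*Proof.* Put each edge in $R$ independently with probability $p$. If the walk has $m$ distinct edges, the stated event has probability $f(p)=p(1-p)^{m-1}$, and $f'(0)=1$. Every polynomial of degree at most $\ell$ that vanishes at 0 satisfies
$$f'(0)=\sum_{j=1}^\ell(-1)^{j-1}\frac\ell j\binom\ell j f(j/\ell).$$
Let $\gamma$ be the same linear combination of the laws of $R$ at $p=j/\ell$. ∎

We use this together with the following consequence of Markov's inequality, applied to $\sum_R|\gamma_R|\max(0,\xi_R-\Lambda)$.

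> $(*)$ Suppose that $0\le\xi_R\le n^2$, and that each $\xi_R$ exceeds $\Lambda\ge1$ with probability at most $\eta$. Then $\sum_R|\gamma_R|\xi_R\le2\ell2^\ell\Lambda$, except with probability $n^2\eta$.

**Lemma 3.6.** *For each fixed subgraph $G'\subseteq G_0$, except with probability $n^{-95}$, all $u,v$ and all $j\le L$ satisfy*
$$|A_j^{G'}(u,v)|\lesssim6^j\Delta^{\max(0,j-g)/2}.$$

*Proof.* For $j\le g$ this follows from Lemma 3.2(a). Let $g<j\le L$. Since $L<2g$, a walk of length $j$ traverses its $g$th edge only once, so Lemma 3.5 applies with $i=g$.

Fix $R$ and the signs outside $R$. The walks whose only step in $R$ is the $g$th contribute
$$\sum_{(w,w'):\,ww'\in R\cap E(G')}A^{G'-R}_{g-1}(u,w)\;b_{ww'}\;A^{G'-R}_{j-g}(w',v).$$
This is linear in the signs on $R$. By Lemmas 3.2(a) and 3.4, its coefficient vector has norm $\lesssim(3\sqrt\Delta)^{j-g}$. By Hoeffding's inequality, the sum itself is $\lesssim(3\sqrt\Delta)^{j-g}$ in absolute value, except with total probability $3n^{-100}$. It never exceeds $\Delta^L\le n^2$. Apply $(*)$ and a union bound over $u,v,j$. ∎

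We can now prove the central estimate.

**Lemma 3.7.** *With probability tending to 1, all closed $H$ and all $r<\ell\le L$ satisfy*
$$\|O_\ell\|\lesssim30^\ell\Delta^{(\ell-r)/2}.$$

*Proof.* Fix $\ell$. We separate the walks according to whether they traverse their $r$th edge again. No earlier traversal is possible, because $r<g$.

*Walks that repeat the $r$th edge.* Assume the conclusion of Lemma 3.4 for $G_0$, and that of Lemma 3.6 for every $G_0-e$. Suppose the first repetition is at step $r+j$, so that $j\ge g$. These walks contribute a submatrix of a product $P_1P_2P_3$, whose inner indices are directed edges.

- $P_1(u,e)$ is the signed count of walks of length $r$ from $u$ that begin with an exit and end with $e$. Its absolute row sums are at most $\Delta^r$ and, by (C2), its absolute column sums are at most $J$. So $\|P_1\|\lesssim\Delta^{r/2}$.
- $P_2(e,e')$ equals $A_{j-1}^{G_0-e}(\mathrm{head}\,e,\mathrm{tail}\,e')$ when $e'$ is $e$ or its reversal $\bar e$, and is 0 otherwise. So $\|P_2\|\lesssim6^j\Delta^{(j-g)/2}$.
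- $P_3=B_i$ with $i=\ell-r-j+1$, where $B_i(e,v)$ is the signed count of walks of length $i$ that begin with $e$ and end at $v$. We have $B_0=0$ and $B_i(e,v)=b_e\big(A^{G_0}_{i-1}(\mathrm{head}\,e,v)-B_{i-1}(\bar e,v)\big)$. So $\|P_3\|\lesssim(3\sqrt\Delta)^{\ell-r-j}$.

Summing over $j$, these walks contribute a matrix of norm $\lesssim6^\ell\Delta^{(\ell-g)/2}$, which is small enough.

*Walks that do not repeat it.* Let $O^R_\ell$ be the part of $O_\ell$ contributed by walks whose only step in $R$ is the $r$th. By Lemma 3.5 and $(*)$, it suffices to prove for each fixed $R$ that, except with probability $n^{-90}$,
$$\max_{H\text{ closed}}\|O^R_\ell\|\lesssim15^\ell\Delta^{(\ell-r)/2}.\tag{3.4}$$
Fix the signs outside $R$ so that the conclusions of Lemmas 3.4 and 3.6 hold for $G_0-R$. Put $M=A^{G_0-R}_{\ell-r}$.

Call a nonempty set $Z$ of directed edges *spread* if each vertex is the end of at most $J$ walks of length $r$ that begin in $Z$. By (C2), every nonempty set of exits of a closed subgraph is spread.

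Let $z$ be a vector with entries $0,\pm1$ whose support $Z$ is spread. For a directed edge $f$ of $R$, consider the walks of length $r$ that begin in $Z$, avoid $R$ for $r-1$ steps, and end with $f$. Weight each by the value of $z$ on its first step, times the signs of its first $r-1$ steps. Let $h_z(f)$ be the total weight, so that $|h_z(f)|\le J$. For every vertex $v$ of $G_0$, put
$$\zeta_z(v)=\sum_f h_z(f)\,b_f\,M(\mathrm{head}\,f,v),\qquad \sigma_v^2=2\sum_fh_z(f)^2M(\mathrm{head}\,f,v)^2 .$$

The vector $\zeta_z$ is a linear function of the signs on $R$, with operator norm at most
$$\kappa=\sqrt{2\Delta}\,J\,(3\sqrt\Delta)^{\ell-r}.$$
Its distance to the box $\prod_v[-\sigma_v\ln n,\ \sigma_v\ln n]$ is therefore a convex $\kappa$-Lipschitz function of these signs. By Hoeffding's inequality and a union bound over $v$, this distance has median 0. By Talagrand's inequality, it exceeds $\kappa\sqrt{|Z|}\ln n$ with probability at most $4e^{-|Z|\ln^2n/16}$.

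There are at most $(2\Delta n)^m$ vectors $z$ with $|Z|=m$. So, except with probability $n^{-100}$, the bound on the distance holds for all $z$ at once. No union bound over $H$ is needed, since the box does not depend on $H$.

Now let $H$ be closed and let $Z$ consist of exits of $H$. Then
$$\big\|\zeta_z|_{V(H)}\big\|\le\ln n\,\Big(\sum_{v\in V(H)}\sigma_v^2\Big)^{1/2}+\kappa\sqrt{|Z|}\,\ln n .\tag{3.5}$$
Note that $h_z(f)^2$ is at most $J$ times the number of walks counted in $h_z(f)$. There are two cases.

If $\ell-r\le g$, Lemma 3.2(a) shows that $M(w,v)^2$ is at most $\Delta J$ times the number of walks counted in $M(w,v)$. A walk counted in $h_z(f)$ and a walk counted in $M(\mathrm{head}\,f,v)$ concatenate without backtracking, since only $f$ lies in $R$. So (3.3) gives
$$\sum_{v\in V(H)}\sigma_v^2\lesssim|Z|\Delta^{\ell-r}.$$

If $\ell-r>g$, we use Lemma 3.6 and the bound $N\lesssim(6\Delta)^{g-r}$, which follows from (3.1). They give
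$$\sum_{v\in V(H)}\sigma_v^2\lesssim|Z|\Delta^r\cdot N\cdot36^\ell\Delta^{\ell-r-g}\lesssim|Z|\,216^\ell\Delta^{\ell-r}.$$

In both cases the right side of (3.5) is at most $\Lambda\sqrt{|Z|}$, where $\Lambda\lesssim15^\ell\Delta^{(\ell-r)/2}$.

Extend $z\mapsto\zeta_z$ linearly to real vectors on the exits of $H$. Let $z$ have absolute entries $a_1\ge a_2\ge\cdots$. Decomposing $z$ into its signed level sets, we get
$$\big\|\zeta_z|_{V(H)}\big\|\le\Lambda\sum_i(a_i-a_{i+1})\sqrt i\le\Lambda\sum_i\frac{a_i}{\sqrt i}\le\Lambda\sqrt{1+\ln(\Delta n)}\;\|z\| .$$
Finally, $x^TO^R_\ell=\zeta_z|_{V(H)}$ when $z_e=x_{\mathrm{tail}\,e}$ on the exits, and then $\|z\|\le\sqrt\Delta\|x\|$. This proves (3.4). ∎

### Step 4: checking the criterion

Put $\Psi_\ell=(c\Delta)^{\ell/2}n^{-(1-\alpha)/2}$. Since $6\cdot30^2\le c$, (3.1) gives
$$30^\ell\Delta^{(\ell-r)/2}\lesssim\Psi_\ell\qquad\text{for }\ell\ge r-1.$$
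Let $H$ be closed. By (C1), $O_\ell=0$ for $1\le\ell\le r$. So Lemma 3.7 gives $\|O_\ell\|\lesssim\Psi_\ell$ for all $1\le\ell\le L$. Splitting a walk at its first step outside $H$, we have
$$A_\ell=A^H_\ell+\sum_{j=0}^{\ell-1}A^H_jO_{\ell-j}.$$
By Lemma 3.3 and (3.2), it follows that $\|A_\ell\|\lesssim n^\alpha+\Psi_\ell$.

The choice of $L$ gives $\Psi_L\le n^\alpha$. The lower bound on $\rho$ makes $\rho^\ell\Psi_\ell$ increasing in $\ell$. The upper bound on $\rho$ gives $\rho^Ln^\alpha\le n^{-\Omega(1)}$. Hence the left side of (2.1) is $o(1)$. By Proposition 2.1 and Lemma 3.2(b), $Y^{G_0}(\rho)$ is $k$-PSD.

It remains to evaluate its entries. Suppose that $u=v$, or that $uv$ is an edge of $G_0$. Apart from the shortest one, every walk from $u$ to $v$ has length at least $g-1$. By Lemma 3.2(a), these longer walks contribute
$$\lesssim\rho^{g-1}+\rho^L\Delta^{\max(0,L-g)}.$$
If $L\ge g$, then $\Delta^{L-g}\le(c\Delta)^L/(6\Delta)^g\lesssim n^\alpha$. So in all cases the contribution is $o(1)$. The diagonal entries are therefore $1+o(1)$ and the edge entries are $\rho b_e+o(1)$. Rescaling to unit diagonal completes the proof of Proposition 3.1. ∎

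*Proof of Theorem 3.1.* For the lower bound, let $\Gamma$ be the configuration multigraph of degree $\Delta=2d$ on $n/2$ vertices. Give each half-edge $h$ an independent uniform sign $a_h$. For an edge $e=\{h,h'\}$, put $b_e=-a_ha_{h'}$. Given $\Gamma$, these edge signs are independent and uniform. Let $Y$ be the matrix of Proposition 3.1 for $k=2t+3$.

At each vertex, change as few signs $a_h$ as possible so that exactly $d$ are positive, by a rule that ignores the matching. The expected number of changes at a vertex is at most $\sqrt{2d}/2$. By the law of large numbers, with probability tending to 1 at most a fraction $(2d)^{-1/2}+o(1)$ of the edges have a changed half-edge.

Split each vertex $v$ into $(v,+1)$ and $(v,-1)$ according to the new signs. The result $G$ is the $d$-regular configuration multigraph on $n$ vertices. The matrix
$$\widehat Y\big((u,a),(v,a')\big)=aa'\,Y_{uv}$$
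is $k$-PSD with unit diagonal. With $o(n)$ exceptions, it equals $-\rho+o(1)$ on the edges with no changed half-edge, and $\pm\rho+o(1)$ on the others. By Lemma 2.1(a),
$$\mathrm{val}_t(G)\ge\frac12+\frac{1-\sqrt{2/d}}\pi\arcsin\rho-o(1).$$
The graph $G$ is simple with probability bounded away from 0, and given this it is uniform. Letting $\rho$ tend to $(12000\,d)^{-\beta}$ proves the lower bound.

For the upper bound, Friedman's theorem [8] states that, with probability tending to 1, all eigenvalues of $G$ but the largest are at most $2\sqrt{d-1}+o(1)$ in absolute value. Apply Theorem 4.1 below with $2\sqrt{d-1}/d<\lambda<\min(1,2/\sqrt d)$. ∎

## 4 Gap reduction in expanders

That lift-and-project can exploit eigenvalues was discovered in [16], and [10] combined this with conditioning. We follow the same outline, but lose nothing in the exponent.

**Theorem 4.1.** *Fix $0<\lambda<1$ and $0<\alpha<1$, and let $t=\lfloor n^\alpha\rfloor$. Let $G$ be a $d$-regular graph on $n$ vertices whose adjacency eigenvalues, except for one copy of $d$, are at most $\lambda d$ in absolute value. Then*
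$$\mathrm{val}_t(G)\le\tfrac12+\tfrac12\lambda^{2\alpha/(1+\alpha)}+o(1).$$

Part (a) of the following lemma is the sampling inequality of Kothari and Lin [11]. Part (b) is a matrix form of the conditioning argument of [2].

**Lemma 4.1.** *Let $k\ge2$, and let $Y$ be an $n\times n$ $k$-PSD matrix with unit diagonal.*

*(a) Every $f\in\mathbb R^n$ satisfies $f^TYf\ge-\|f\|_1^2/(k-1)$.*

*(b) We can write $Y=P+E$, where $P$ is positive semidefinite, $\mathrm{tr}\,P\le n$, and the Frobenius norm satisfies $\|E\|_F\le n/\sqrt{k-1}$.*

*Proof.* (a) Assume that $\|f\|_1=1$. Draw $u_1,\dots,u_k$ independently from $|f|$, and let $x=\sum_i\mathrm{sign}(f_{u_i})e_{u_i}$. Then
$$0\le\mathbb E\,x^TYx=k+k(k-1)f^TYf .$$

(b) Start from $E_0=Y$. Suppose that $j\le k-2$, that $E_j$ is $(k-j)$-PSD with diagonal at most 1, and that $\|E_j\|_F^2>n^2/(k-1)$. Then some column $y=E_je_u$ has $\|y\|^2>n/(k-1)$. Since $E_j$ is 2-PSD, we have $0<y_u\le1$.

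The Schur complement $E_{j+1}=E_j-yy^T/y_u$ is $(k-j-1)$-PSD, and its trace is smaller than that of $E_j$ by more than $n/(k-1)$. After $k-1$ such steps we would have a 1-PSD matrix of negative trace. So the process stops at some $E_j$ of small Frobenius norm, and we take $E=E_j$. ∎

*Proof of Theorem 4.1.* Let $k=t+1$, and let $Y$ be the matrix that Lemma 2.1(b) associates with an optimal solution. Let $A$ be the adjacency matrix of $G$, and put
$$T=\frac Ad-\frac{\mathbf 1\mathbf 1^T}n,\qquad c_j=\frac1n\mathrm{tr}(T^jY),\qquad a=2\,\mathrm{val}_t(G)-1-\frac1{k-1}.$$
We may assume that $0<a\le1$. Lemma 4.1(a) with $f=\mathbf 1$ gives $c_1\le-a$.

For even $L=2m$ we have the polynomial identity
$$x^{L}-a^{L}+La^{L-1}(x+a)=ma^{L-2}(x+a)^2+\sum_{j=0}^{m-2}(m-1-j)\,a^{2(m-2-j)}\big(x^{j+2}-a^2x^j\big)^2 .$$
The right side is a nonnegative combination of squares $p(x)^2$, of total weight at most $m^2$.

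For $j\ge1$ we have $T^j=(A/d)^j-\mathbf 1\mathbf 1^T/n$, so the columns of every power of $T$ have $\ell_1$-norm at most 2. The columns of each $p(T)$ thus have $\ell_1$-norm at most 4. Applying Lemma 4.1(a) to them gives $\frac1n\mathrm{tr}(p(T)^2Y)\ge-16/(k-1)$. Since $c_1+a\le0$, the identity yields
$$c_L\ge a^L-\frac{4L^2}{k-1}.$$

On the other hand, $\|T^L\|\le\lambda^L$ and $\|T^L\|_F\le\sqrt n\,\lambda^L$. So Lemma 4.1(b) gives
$$c_L\le\lambda^L\Big(1+\sqrt{\frac n{k-1}}\Big).$$
Let $L$ be the least even integer with $\lambda^L\le(nk)^{-1/2}$. The two bounds show that $a^L=O(L^2/k)=n^{-\alpha+o(1)}$. Since
$$L=\frac{(1+\alpha+o(1))\ln n}{2\ln(1/\lambda)},$$
we conclude that $a\le\lambda^{2\alpha/(1+\alpha)}+o(1)$. ∎

## 5 Conclusion

The proof of Theorem 4.1 uses only that small principal submatrices are positive semidefinite. Both bounds of Theorem 3.1 therefore also hold for the weaker program of [7], which adds to $K$ all valid cut inequalities on sets of $t+1$ vertices. On random regular graphs, lifting improves the excess over $\frac12$ by at most a constant factor compared with those inequalities.

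We have not tried to optimize the constant 12000. When $\alpha\log d$ is small, our bounds place $1-\mathrm{val}_t(G)$ only between the orders $\alpha\log d$ and $\sqrt{\alpha\log d}+d^{-1/2}$, for large $d$. The square root comes from Gaussian rounding. It would be interesting to find the exact limit of $\mathrm{val}_t(G)$, if it exists, for each $d$ and $\alpha$.

## A Proof of Lemma 3.1

Delete all loops and parallel edges; their expected number is $O(1)$. Edge counts and cycle ranks add over components, so it suffices to destroy the connected subgraphs that violate sparsity.

Consider such a subgraph, with $v$ vertices, cycle rank $\nu\ge1$ and $m=v-1+\nu$ edges. Then $v\le m\le\min(N,s\nu)$. Choosing the vertices, a spanning tree and the remaining edges shows that there are at most
$$\binom nv v^{v-2}\binom{v^2}\nu\le(en)^v(esN)^\nu$$
candidates. Since $N=o(n)$, each is present with probability at most $(2\Delta/n)^m$. The expected number present is thus at most
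$$n\,(2e\Delta)^{s\nu}\Big(\frac{esN}n\Big)^\nu\le n\Big(\frac{es}{\ln^3n}\Big)^\nu .$$
Summing over $v\le s\nu$ and $\nu\ge1$ gives $O(n/\ln n)$, because $s\le\ln n$. By Markov's inequality there are $o(n)$ violating subgraphs with probability tending to 1. Delete one edge from each. The same argument applies to $(N',g)$. ∎

## B Proof of Lemma 3.2

We use two observations.

First, a subgraph of $G_0$ with at most $g^2$ edges contains at most $J$ walks of any given length $1\le\ell<g$. Indeed, cut such a walk into three pieces shorter than $g/2$. By the girth condition, the walk is determined by the four endpoints of the pieces.

Second, put $\mathrm{ex}(U)=|E(U)|-|V(U)|$. Adding to $U$ a path that has both ends in $U$ and contains a new edge raises $\mathrm{ex}(U)$ by at least 1.

(a) Let $\ell<g$. Select walks of length $\ell$ between the two vertices one at a time, each containing an edge not yet covered. After $j\le g+1$ selections, the union has at most $j(g-1)\le N'$ edges and cycle rank at least $j-1$. Sparsity gives $j(g-1)\ge g(j-1)$, so $j\le g$. All the walks therefore lie in a subgraph with at most $g^2$ edges, and the first observation applies. For $\ell\ge g$, choose the first $\ell-g+1$ steps freely.

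(b) Let $|S|\le k$. Among the subgraphs that contain $S$ and have at most $N$ edges, let $H$ maximize
$$\Phi(U)=(s-1)\,\mathrm{ex}(U)-|E(U)| .$$
Sparsity gives $\Phi(H)\le-|E(H)|/s$, and comparison with the edgeless graph on $S$ gives $\Phi(H)\ge-sk$. So $|E(H)|\le s^2k$. By maximality, $H$ has no isolated vertex outside $S$. Hence $|V(H)|\le k+2s^2k\le N$.

A walk violating (C1) would add at most $r=s-2$ edges and raise $\mathrm{ex}$ by at least 1. This would increase $\Phi$, so (C1) holds.

For (C2), fix a vertex $w$. The walks of length $r$ that begin with an exit and end at $w$ use no edge of $H$, by (C1). Add them to $H$ one at a time, each containing an edge not yet covered. The first leaves $\mathrm{ex}$ unchanged, and every later one raises it. After $j\le r+2$ additions there are still at most $N$ edges. Maximality then gives $(r+1)(j-1)\le jr$, that is, $j\le r+1$. All these walks thus lie in a subgraph with at most $r(r+1)\le g^2$ edges, and there are at most $J$ of them. ∎
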